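# The exact second-order risk of adaptive estimators of error variance in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differenced estimators of Wang and Yu (2017) have a mean square error that exceeds $\mathrm{var}(\epsilon^2)/n$ by a term of order $n^{-3/2}$. If the mean function is known to have $r$ derivatives, the excess can be reduced to order $n^{-8r/(4r+1)}$. We determine what is attainable when $r$ is unknown, including the constant. The errors are assumed independent and identically distributed with a finite fourth moment, and the design must approach a continuous positive density at a mild rate. A single estimator, the smallest of a family of inflated differenced estimators, then has an excess of at most $(C+o(1))(n^{-2}\log n)^{4r/(4r+1)}$ on every Sobolev ball of integer order $r\ge1$, with $C$ explicit. For analytic means its excess is at most of order $n^{-2}\log^6n$. Under normal errors, no estimator that attains the optimal power of $n$ for all $r$ can improve the logarithm or the constant. The main tool is a finite-sample oracle inequality for the mean square error, valid for every design and every mean function.

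*Keywords:* Adaptation; Difference sequence; Exact constant; Oracle inequality; Quadratic form; Second-order efficiency

## 1. Introduction

Suppose that we observe
$$y_i=m(x_i)+\epsilon_i\quad(i=1,\dots,n)\tag{1}$$
at fixed points $0\le x_1<\dots<x_n\le1$, and wish to estimate the error variance $\sigma^2$ without knowing $m$. We use two assumptions.

**(A1)** The $\epsilon_i$ are independent and identically distributed, with $\mathrm E\epsilon=0$, $\mathrm E\epsilon^2=\sigma^2>0$ and $\mathrm E\epsilon^4\le\kappa\sigma^4$.

**(A2)** The empirical distribution function $F_n$ of the design satisfies $\sup|F_n-F|=o(n^{-2/5})$, where $F$ has a continuous positive density $f$ on $[0,1]$.

The equidistant design satisfies (A2) with $f=1$. Almost every independent sample from $f$ also satisfies it, so random designs are covered conditionally.

The ideal estimator $\bar\sigma^2=n^{-1}\sum\epsilon_i^2$ has mean square error (MSE) $\mathrm{var}(\epsilon^2)/n$. Many estimators $T$ match this to first order, and they are compared through the excess
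$$\mathrm{EMSE}(T)=\mathrm E(T-\sigma^2)^2-\mathrm{var}(\epsilon^2)/n .$$
The classical estimators are quadratic in $Y=(y_1,\dots,y_n)^{\mathrm T}$:
$$T=Y^{\mathrm T}WY,\qquad W\text{ symmetric and nonrandom},\quad \mathrm{tr}(W)=1.\tag{2}$$
Differences of fixed order (Rice, 1984; Gasser et al., 1986; Hall et al., 1990) leave an excess of order $n^{-1}$. Tong and Wang (2005) reduced it to order $n^{-3/2}$; see also Tong et al. (2013) and Dai et al. (2017). Wang and Yu (2017, Theorem 3) obtained $5.16\sigma^4n^{-3/2}$ for normal errors, an equidistant design and a twice continuously differentiable mean. They also gave two bias-corrected versions with the same rate, and a rule of thumb for choosing among the three.

Faster rates are available when the smoothness is known. Buckley et al. (1988) found the minimax nonnegative quadratic estimator under a bound on $\int(m'')^2/\sigma^2$. For a mean with $r$ derivatives, Hall and Marron (1990) obtained the optimal order $n^{-8r/(4r+1)}$ with a kernel estimator tuned to $r$. A separate literature treats means so rough that the first-order rate $n^{-1}$ is lost (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026).

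The work closest to ours is Golubev and Krymova (2017). For normal errors, they select a smoothing parameter by minimizing an inflated variance estimate. With splines of a given order $r$, they bound $\mathrm E|T-\bar\sigma^2|$ by a multiple of $(n^{-2}\log n)^{2r/(4r+1)}$ on Sobolev balls of that order, and leave the optimality of the bound open. Such a bound does not yield the second-order term of the MSE, as Section 2 explains. For quadratic functionals in Gaussian white noise, Efromovich and Low (1996) found a logarithmic cost of adaptation, Laurent and Massart (2000) and Cai and Low (2006) built adaptive estimators by penalized maximization, and Klemelä (2006) studied exact constants.

Let $H^r$ be the Sobolev space of integer order $r\ge1$ on $[0,1]$, and put
$$\mathcal S(r,L)=\Big\{m\in H^r:\int_0^1(m^{(r)})^2\le L\Big\},\qquad J_r=\int_0^1f^{1/(2r)}.$$
No boundary conditions are imposed. We construct one estimator $\hat\sigma^2$, which uses none of $r$, $L$, $f$, $\sigma$ and $\kappa$. Under (A1) and (A2) it satisfies, for every $r$ and $L>0$,
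$$\sup_{m\in\mathcal S(r,L)}\mathrm{EMSE}(\hat\sigma^2)\le(1+o(1))\{(4r+1)L\}^{\frac2{4r+1}}\left\{\frac{4J_r\sigma^4\log n}{\pi(2r+1)n^2}\right\}^{\frac{4r}{4r+1}}.\tag{3}$$
This is $o(n^{-3/2})$ already for $r=1$. Under normal errors we prove a matching lower bound. It applies to every estimator that attains the Hall–Marron power of $n$ for all $r$, uniformly over an interval of variances.

Section 2 shows that estimators of the form (2) cannot adapt. Section 3 gives the new estimator and its risk bounds. Section 4 gives the lower bound, together with the exact trade-off between the risk at smooth means and at rough ones. Section 5 discusses limitations. The proofs are in four appendices.

As for notation, $\mu=(m(x_1),\dots,m(x_n))^{\mathrm T}$, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and $a_n\sim b_n$ means $a_n/b_n\to1$. We write $u_+=\max(u,0)$, and apply this to a symmetric matrix through its eigenvalues. The positive constants $c$ and $C$ may change from line to line.

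## 2. Comments on the existing estimators

For normal errors, an estimator (2) has
$$\mathrm{EMSE}(T)=2\sigma^4\,\mathrm{tr}\{(W-I/n)^2\}+4\sigma^2\|W\mu\|^2+(\mu^{\mathrm T}W\mu)^2.\tag{4}$$
For the differences of order $2k$ used by Wang and Yu, the first term has order $k/n^2+1/(nk)$, where $k/n^2$ comes from the omitted boundary residuals. No choice of $k$ brings this below order $n^{-3/2}$. Keeping the boundary residuals removes that obstacle, but another one affects all of (2).

**Proposition 1.** *Assume (A2) and normal errors, and fix $\sigma$, $r$, $L$ and $\gamma\in(0,2/5]$. If an estimator (2) has $\mathrm{EMSE}=O(n^{\gamma-2})$ at $m=0$, then its largest EMSE over $\mathcal S(r,L)$ is at least $cn^{-4r\gamma}$ for all large $n$.*

For example, a form (2) with the Hall–Marron rate for four derivatives has $\gamma=2/17$. Its largest excess on $\mathcal S(2,L)$ is then at least $cn^{-16/17}$, so even first-order efficiency fails.

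The matrix must therefore depend on the data. This creates a difficulty, because
$$\mathrm{EMSE}(T)=\mathrm E(T-\bar\sigma^2)^2+2\,\mathrm E\{(\bar\sigma^2-\sigma^2)(T-\bar\sigma^2)\}.\tag{5}$$
The Cauchy–Schwarz inequality bounds the second term by a multiple of $n^{-1/2}$ times the square root of the first. That is far larger than the first term itself. An adaptive estimator must thus be close to $\bar\sigma^2$, and its selection step must also create almost no positive covariance with $\bar\sigma^2$. We show that taking a minimum achieves both.

## 3. Estimation methodology

An informal example motivates the construction. Let $A$ be an orthogonal projection of rank $t$, with $1\ll t\ll n$, and let the errors be normal. The residual variance $Y^{\mathrm T}(I-A)Y/(n-t)$ has nonnegative bias, so among several such estimators the smallest is a natural choice. However, each fluctuates about $\bar\sigma^2$ with standard deviation near $\sigma^2(2t)^{1/2}/n$, and may be small by chance. After an inflation by $2\sigma^2(tz)^{1/2}/n$, it falls below $\bar\sigma^2$ with probability of roughly $e^{-z}$ at most. This event then costs about $\sigma^4te^{-z}/n^2$ in squared error.

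### 3.1. Variance estimation by a minimum of inflated forms

Let $A_a$, $a\in\mathcal A$, be finitely many symmetric $n\times n$ matrices with eigenvalues in $[0,1]$ and $A_a\mathbf 1=\mathbf 1$. Given numbers $z_a\ge1$, put
$$t_a=\mathrm{tr}(A_a),\qquad v_a=\mathrm{tr}(A_a^2),\qquad d_a=\sum_i(A_a)_{ii}^2,$$
$$p_a=2(v_az_a)^{1/2}+2z_a+2t_a^{1/2}z_a^{1/4}.$$
Suppose that $t_a+p_a\le n/2$ for every $a$, and define
$$\hat\sigma_a^2=\frac{Y^{\mathrm T}(I-A_a)Y}{n-t_a-p_a},\qquad \hat\sigma^2_{\mathcal A}=\min_{a\in\mathcal A}\hat\sigma_a^2.\tag{6}$$
The bias of a candidate is
$$\mathrm{bias}(\hat\sigma_a^2)=\frac{b_a+\sigma^2p_a}{n-t_a-p_a},\qquad b_a=\mu^{\mathrm T}(I-A_a)\mu .$$
The criterion in (6) is of the type used by Golubev and Krymova (2017). Reporting the penalized value itself follows Laurent and Massart (2000). The new point in the next theorem is that both terms of (5) are controlled, with a leading constant arbitrarily close to one and with four moments only.

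**Theorem 1.** *Assume (A1), and let the design and the mean function be arbitrary. For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and $\kappa$, such that $\mathrm{EMSE}(\hat\sigma^2_{\mathcal A})$ and $\mathrm E(\hat\sigma^2_{\mathcal A}-\bar\sigma^2)^2$ are both at most*
$$(1+\delta)\min_{a\in\mathcal A}\mathrm{bias}^2(\hat\sigma^2_a)+\frac{C\sigma^4\,\Xi}{n^2},\qquad \Xi=\sum_{a\in\mathcal A}(z_a+d_a+t_ae^{-z_a}).$$

### 3.2. Choice of the difference sequences

For $r<n$, define the symmetric nonnegative definite matrix $\Omega_r$ by
$$n^{-1}u^{\mathrm T}\Omega_ru=\min\Big\{\int_0^1(g^{(r)})^2:\ g\in H^r,\ g(x_i)=u_i\text{ for all }i\Big\}.$$
The minimizer $g_u$ is the natural interpolating spline, which is linear in $u$. The null space of $\Omega_r$ consists of the polynomials of degree below $r$, evaluated on the design. For $r<t<n$ let
$$A_r(t)=(I-\Omega_r/\Lambda)_+,\tag{7}$$
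where $\Lambda>0$ is the unique value that makes the trace equal to $t$. Truncated spectral weights of essentially this shape appear in Buckley et al. (1988) and Donoho and Nussbaum (1990).

The form $Y^{\mathrm T}\{I-A_r(t)\}Y$ depends on $Y$ only through its divided differences of order $r$. The rows of $\{I-A_r(t)\}^{1/2}$ are difference sequences that annihilate polynomials of degree below $r$. There is one row for each design point, including those near the boundary.

Fix $\gamma\in[0,2/5]$ and put $R=\lceil\log^2n\rceil$. For $a=(r,k)$ with $1\le r\le R$ and $k=0,1,2,\dots$, take
$$t_a=r+n^\gamma e^{\sqrt k},\qquad A_a=A_r(t_a),\qquad z_a=1+\sqrt k+2\log(1+k)+3\log r.\tag{8}$$
Let $\mathcal A$ consist of the pairs with $t_a<n$, $t_a+p_a\le n/2$ and $d_a\le R+1$. These conditions involve only the design. Under (A2), $\mathcal A$ is nonempty for large $n$.

Denote the resulting estimator (6) by $\hat\sigma^2(\gamma)$. The default choice, used in (3), is $\hat\sigma^2=\hat\sigma^2(0)$. For $\gamma<2/(4r+1)$ define
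$$\Phi_n=\{(4r+1)L\}^{\frac2{4r+1}}\left[\frac{2\{2-(4r+1)\gamma\}J_r\sigma^4\log n}{\pi(2r+1)n^2}\right]^{\frac{4r}{4r+1}}.\tag{9}$$

**Theorem 2.** *Assume (A1) and (A2). Fix $\gamma\in[0,2/5]$, an integer $r\ge1$ and $L>0$. The following bounds hold as $n\to\infty$, uniformly over error laws with a given $\kappa$ and with $\sigma$ in a compact subset of $(0,\infty)$.*

*(i) If $\gamma<2/(4r+1)$, then $\sup_{m\in\mathcal S(r,L)}\mathrm{EMSE}\{\hat\sigma^2(\gamma)\}\le(1+o(1))\Phi_n$.*

*(ii) If $\gamma\ge2/(4r+1)$, then $\sup_{m\in\mathcal S(r,L)}\mathrm{EMSE}\{\hat\sigma^2(\gamma)\}\le Cn^{\gamma-2}$.*

*(iii) If $\gamma=0$ and $m$ is a fixed function analytic on $[0,1]$, then $\mathrm{EMSE}\{\hat\sigma^2(0)\}\le Cn^{-2}\log^6n$.*

*The same bounds hold for $\mathrm E\{\hat\sigma^2(\gamma)-\bar\sigma^2\}^2$.*

All these bounds are $o(n^{-1})$. The central limit theorem for $\bar\sigma^2$ therefore gives the following.

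**Corollary 1.** *Under (A1) and (A2), for a fixed error law and a fixed $m\in H^1$,*
$$n^{1/2}\{\hat\sigma^2(\gamma)-\sigma^2\}\xrightarrow{d}N(0,\mathrm{var}(\epsilon^2)).$$

**Remark 1.** In the setting of Theorem 3 of Wang and Yu (2017), let $L_2=\int(m'')^2>0$. Then for large $n$
$$\mathrm E(\hat\sigma^2-\sigma^2)^2\le\frac{2\sigma^4}n+0.49\,L_2^{2/9}\sigma^{32/9}\,\frac{(\log n)^{8/9}}{n^{16/9}},$$
against $2\sigma^4/n+5.16\sigma^4n^{-3/2}$ there. With four or six derivatives, as in their Corollaries 3 and 7, the same estimator has exponent $32/17$ or $48/25$ in place of $16/9$. Their exponent remains $3/2$.

## 4. Optimality of the logarithm and of the constant

An estimator may be made more accurate at very smooth means at the cost of accuracy at rough ones. The next theorem quantifies this for all estimators, including those that use $r$ and $L$.

**Theorem 3.** *Assume (A2) and normal errors. Fix an integer $r\ge1$, $L>0$, $\gamma\in[0,2/(4r+1))$, and a compact interval $\Theta\subset(0,\infty)$ of positive length. Let $T_n$ be any estimators such that, at $m=0$,*
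$$\sup_{\sigma^2\in\Theta}\mathrm{EMSE}(T_n)\le n^{\gamma-2+o(1)}.\tag{10}$$
*Then*
$$\liminf_{n\to\infty}\ \sup_{\sigma^2\in\Theta}\ \sup_{m\in\mathcal S(r,L)}\frac{\mathrm{EMSE}(T_n)}{\Phi_n}\ge1.\tag{11}$$

**Corollary 2.** *Assume (A2) and normal errors, and take all risks uniformly over $\sigma^2\in\Theta$.*

*(i) For $\gamma\in[0,2/5)$, the estimator $\hat\sigma^2(\gamma)$ satisfies (10). For this estimator the double supremum in (11) tends to $1$, for every $L$ and every $r$ with $\gamma<2/(4r+1)$.*

*(ii) Suppose that $\mathrm{EMSE}(T_n)\le n^{-8r'/(4r'+1)+o(1)}$ on some ball $\mathcal S(r',L')$, for arbitrarily large $r'$. Then (11) holds with $\gamma=0$ for all $r$ and $L$. In this sense (3) is exact.*

*(iii) No estimator has $\mathrm{EMSE}\le Cn^{-8r/(4r+1)}$ on balls $\mathcal S(r,L)$ of two different orders $r$.*

*Proof.* The function $m=0$ is analytic and belongs to every ball. So (10) holds for $\hat\sigma^2(\gamma)$, by Theorem 2(iii) if $\gamma=0$ and by Theorem 2(ii) with a large order if $\gamma>0$. Theorems 2(i) and 3 now give (i). Since $-8r'/(4r'+1)=2/(4r'+1)-2$, the hypothesis of (ii) implies (10) with $\gamma=0$. For (iii), let the orders be $r<r'$ and apply Theorem 3 with $\gamma=2/(4r'+1)$. $\square$

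**Remark 2.** Take $\gamma=2/(4r_0+1)$. By Theorem 2(ii), $\hat\sigma^2(\gamma)$ has the Hall–Marron rate on $\mathcal S(r_0,L)$, with no logarithm. Under normal errors it also has, for every $r<r_0$, the smallest asymptotic worst-case excess compatible with that rate. By Proposition 1, a form (2) with the same rate at $r_0$ loses a power of $n$ for each such $r$.

## 5. Discussion

Wang and Yu choose the order of bias correction by a rule of thumb, and leave the risk analysis for unequally spaced designs open. Here the order and the amount of smoothing are chosen together, and the risk bound accounts for the selection. The design enters the constant only through $J_r$. By Jensen's inequality $J_r\le1$, so the uniform density has the largest constant.

The upper bound (9) depends on the error law only through $\sigma$, while the lower bound is proved for normal errors. The constant is therefore exact for the worst case over the laws in (A1) when $\kappa\ge3$. We do not claim that it is optimal for each particular non-normal law. Nor do we determine the constant in the boundary case $\gamma=2/(4r+1)$, or the best power of the logarithm in Theorem 2(iii).

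The comparisons with earlier estimators are asymptotic. The last term of $p_a$ is smaller than the first only by a factor of order $z_a^{-1/4}$, so convergence to the constant may be slow. We have not studied the estimator numerically.

## Appendix A. Proof of Theorem 1

By scale equivariance take $\sigma=1$, and assume without loss of generality that $\kappa\ge3$. In this appendix $C$ depends only on $\kappa$, and $\boldsymbol\epsilon$ is the vector of errors. For independent $\xi_i$ with mean zero, variance one and $\mathrm E\xi_i^4\le\kappa$, expansion gives
$$\mathrm E\Big(\sum c_i\xi_i\Big)^4\le\kappa\Big(\sum c_i^2\Big)^2.\tag{A.1}$$
Note also that $t_a\ge1$ and $d_a\le v_a\le t_a$.

The first lemma treats the covariance in (5). Its proof resamples one coordinate at a time, as in the Efron–Stein inequality. Put
$$\psi(u)=\mathrm E\{(\epsilon^2-u^2)_+(\epsilon-u)\}.$$
Since $|\epsilon-u|\le2|\epsilon|$ when $\epsilon^2>u^2$, we have $|\psi|\le2\mathrm E|\epsilon|^3\le C$.

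**Lemma 1.** *Let $q_a$, $a\in\mathcal A$, be polynomials of degree at most two on $\mathbb R^n$. Suppose that in $q_a$ the coefficient of each squared coordinate is at most $h_a$, where $h_a\ge0$. Let $Q=\min_aq_a$, and let $\hat a$ be the first index attaining $Q(\boldsymbol\epsilon)$. Then*
$$\sum_i\mathrm E\{(\epsilon_i^2-1)Q(\boldsymbol\epsilon)\}\le\mathrm E\sum_i\psi(\epsilon_i)\,(\partial_iq_{\hat a})(\boldsymbol\epsilon)+4\kappa n\,\mathrm Eh_{\hat a}.$$

*Proof.* All expectations are finite because $Q$ has quadratic growth. Let $\boldsymbol\epsilon^i$ be $\boldsymbol\epsilon$ with $\epsilon_i$ replaced by an independent copy $\epsilon_i'$. Split $\epsilon_i^2-\epsilon_i'^2$ into its positive and negative parts, and exchange $\epsilon_i$ and $\epsilon_i'$ in the first. This gives
$$\mathrm E\{(\epsilon_i^2-1)Q(\boldsymbol\epsilon)\}=\mathrm E\{(\epsilon_i^2-\epsilon_i'^2)Q(\boldsymbol\epsilon)\}=\mathrm E\big[(\epsilon_i'^2-\epsilon_i^2)_+\{Q(\boldsymbol\epsilon^i)-Q(\boldsymbol\epsilon)\}\big].$$
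Because $Q$ is a minimum,
$$Q(\boldsymbol\epsilon^i)-Q(\boldsymbol\epsilon)\le q_{\hat a}(\boldsymbol\epsilon^i)-q_{\hat a}(\boldsymbol\epsilon)\le(\epsilon_i'-\epsilon_i)(\partial_iq_{\hat a})(\boldsymbol\epsilon)+h_{\hat a}(\epsilon_i'-\epsilon_i)^2.$$
Integrate over $\epsilon_i'$, which is independent of $(\boldsymbol\epsilon,\hat a)$, using $(\epsilon_i'^2-\epsilon_i^2)_+(\epsilon_i'-\epsilon_i)^2\le4\epsilon_i'^4$. Summing over $i$ completes the proof. $\square$

The second lemma uses Lindeberg's replacement method for multilinear forms (Rotar', 1979). It also uses Lemma 1 of Laurent and Massart (2000), in the following form. If the $\zeta_j$ are independent standard normal variables and $0\le c_j\le1$, then for $y>0$
$$\mathrm P\Big\{\sum c_j(\zeta_j^2-1)\ge2\Big(y\sum c_j^2\Big)^{1/2}+2y\Big\}\le e^{-y}.\tag{A.2}$$

**Lemma 2.** *Fix $a$ and omit it from the notation. Let $U(\xi)=\sum_{i\ne j}A_{ij}\xi_i\xi_j$ and $u=2(vz)^{1/2}+2z$. Then*
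$$\mathrm E\{U(\boldsymbol\epsilon)-u-t^{1/2}\}_+^2\le C(te^{-z}+1+d).$$

*Proof.* Let $\phi(w)=t^{-1/2}(w-u)_+^3$. Then $(w-u-t^{1/2})_+^2\le\phi(w)$, and $\phi''$ is Lipschitz with constant $6t^{-1/2}$.

Replace the $\epsilon_i$ by independent standard normal $\zeta_i$, one at a time. At step $i$ the form is affine in its $i$th argument, with slope $V_i=2\sum_{j\ne i}A_{ij}\xi_j$, where each $\xi_j$ is $\epsilon_j$ or $\zeta_j$. By (A.1),
$$\mathrm E|V_i|^3\le C\{(A^2)_{ii}\}^{3/2}\le CA_{ii}^{3/2}.$$
The first two moments of $\epsilon_i$ and $\zeta_i$ agree. Taylor's formula and the Cauchy–Schwarz inequality therefore give
$$|\mathrm E\phi(U(\boldsymbol\epsilon))-\mathrm E\phi(U(\zeta))|\le Ct^{-1/2}\sum_iA_{ii}^{3/2}\le Cd^{1/2}.$$

Next write $U(\zeta)=U_1-U_2$, with $U_1=\zeta^{\mathrm T}A\zeta-t$ and $U_2=\sum A_{ii}(\zeta_i^2-1)$. A fourth-moment bound gives $\mathrm E|U_2|^3\le Cd^{3/2}\le Cd\,t^{1/2}$. Diagonalizing $A$ and applying (A.2) at level $z+y$ gives
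$$\mathrm P\{U_1-u\ge2t^{1/2}(y^{1/2}+y)\}\le e^{-z-y}\qquad(y>0).$$
Hence $\mathrm E(U_1-u)_+^3\le Ct^{3/2}e^{-z}$. It follows that $\mathrm E\phi(U(\zeta))\le C(te^{-z}+d)$, which proves the lemma. $\square$

*Step 1: decomposition.* Put
$$s_a=t_a^{1/2}z_a^{1/4},\qquad\theta_a=(t_a+p_a)/n,\qquad c_a=(1-\theta_a)^{-1}\in[1,2],\qquad M_a=\theta_aI-A_a .$$
Then $\mathrm{tr}(M_a)=p_a$, and
$$q_a(\boldsymbol\epsilon):=n(\hat\sigma_a^2-\bar\sigma^2)=c_a(b_a+2\ell_a+\boldsymbol\epsilon^{\mathrm T}M_a\boldsymbol\epsilon)=c_a(b_a+p_a+2\ell_a-U_a+D_a).\tag{A.3}$$
Here $\ell_a=\mu^{\mathrm T}(I-A_a)\boldsymbol\epsilon$, $D_a=\sum_i(M_a)_{ii}(\epsilon_i^2-1)$, and $U_a=U(\boldsymbol\epsilon)$ is the form in Lemma 2. With $Q=\min_aq_a(\boldsymbol\epsilon)=n(\hat\sigma^2_{\mathcal A}-\bar\sigma^2)$, identity (5) reads
$$n^2\,\mathrm{EMSE}(\hat\sigma^2_{\mathcal A})=\mathrm EQ^2+2\sum_i\mathrm E\{(\epsilon_i^2-1)Q\}.\tag{A.4}$$

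We need two deterministic bounds. Since $p_a\le2t_a+4z_a$, $t_a^2/n\le d_a$ and $z_a\le n/4$,
$$e_a:=\sum_i(M_a)_{ii}^2=d_a+\frac{p_a^2-t_a^2}n\le9d_a+8z_a.\tag{A.5}$$
Also, for every $\eta\in(0,1)$,
$$t_a\le\eta s_a^2+e^{1/\eta^2}\,\Xi.\tag{A.6}$$
Indeed, the first term suffices if $z_a\ge\eta^{-2}$. Otherwise the second suffices, because $t_ae^{-z_a}\le\Xi$. Below, $C_\eta$ depends only on $\eta$ and $\kappa$, and we use $\Xi\ge|\mathcal A|\ge1$.

*Step 2: the first term of (A.4).* Define
$$Z=\max_a\big\{(U_a-p_a+s_a)_++2\ell_a^2/b_a+|D_a|\big\}.$$
If $b_a=0$ then $\ell_a=0$, and the ratio is read as zero. We have $\|(I-A_a)\mu\|^2\le b_a$, so $\mathrm E\ell_a^4\le\kappa b_a^2$ by (A.1). Moreover $\mathrm ED_a^2\le\kappa e_a$, and $p_a-s_a\ge2(v_az_a)^{1/2}+2z_a+t_a^{1/2}$. Bounding the maximum of the squares by their sum, and using Lemma 2 and (A.5), we obtain
$$\mathrm EZ^2\le C\,\Xi .$$
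Since $2|\ell_a|\le b_a/2+2\ell_a^2/b_a$, (A.3) gives
$$q_a/c_a\ge b_a/2+s_a-Z\qquad\text{for all }a.\tag{A.7}$$

Let $*$ denote an index of smallest bias, and put $\rho=\mathrm Eq_*=c_*(b_*+p_*)=n\,\mathrm{bias}(\hat\sigma_*^2)$. Then $b_*\le\rho$, $s_*\le\rho$ and $\mathrm{var}(q_*)\le C(b_*+t_*+e_*)$. By (A.5), (A.6) and $\rho\le\eta\rho^2+1/\eta$,
$$\mathrm Eq_*^2\le(1+C\eta)\rho^2+C_\eta\Xi .$$
By (A.7), $-2Z\le Q\le q_*$. Therefore
$$\mathrm EQ^2\le\mathrm Eq_*^2+4\mathrm EZ^2\le(1+C\eta)\rho^2+C_\eta\Xi.\tag{A.8}$$
At the minimizing index $\hat a$, (A.7) also gives $b_{\hat a}/2+s_{\hat a}\le|q_*|+Z$. Combining this with (A.6) and $b\le\eta b^2+1/\eta$ yields
$$\mathrm E(b_{\hat a}+t_{\hat a})\le\eta\,\mathrm E(b_{\hat a}+s_{\hat a})^2+C_\eta\Xi\le C\eta\rho^2+C_\eta\Xi.\tag{A.9}$$

*Step 3: the second term of (A.4).* Apply Lemma 1 with $h_a=2\theta_a$, so that $nh_a\le6t_a+8z_a$. The gradient of $q_a$ is $2c_a\{(I-A_a)\mu+M_a\boldsymbol\epsilon\}$. Because $A_a\mathbf 1=\mathbf 1$, its coordinates sum to $-2\sum\epsilon_i$. This sum does not depend on $a$ and has mean zero. We may therefore replace $\psi(\epsilon_i)$ in Lemma 1 by $\tilde\psi_i=\psi(\epsilon_i)-\mathrm E\psi(\epsilon)$, and obtain
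$$\sum_i\mathrm E\{(\epsilon_i^2-1)Q\}\le4\mathrm E|G_{\hat a}|+C\,\mathrm Et_{\hat a}+C\,\Xi,\qquad G_a=\tilde\psi^{\mathrm T}\{(I-A_a)\mu+M_a\boldsymbol\epsilon\}.$$

The $\tilde\psi_i$ are centred and bounded. For fixed $a$, it follows that $|\mathrm EG_a|=p_a|\mathrm E\tilde\psi_1\epsilon_1|\le Cp_a$. The linear, off-diagonal and diagonal parts of $G_a$ have variances at most $Cb_a$, $Cv_a$ and $Ce_a$. Hence $\mathrm{var}(G_a)\le CK_a$, where $K_a=b_a+t_a+e_a\ge1$. For every $a$,
$$|G_a|\le Cp_a+K_a+\sum_{a'\in\mathcal A}\frac{(G_{a'}-\mathrm EG_{a'})^2}{K_{a'}}.$$
Taking $a=\hat a$ and using (A.5) gives $\mathrm E|G_{\hat a}|\le C\,\mathrm E(b_{\hat a}+t_{\hat a})+C\,\Xi$.

By (A.9), the second term of (A.4) is thus at most $C\eta\rho^2+C_\eta\Xi$. Together with (A.8), this proves both assertions once $\eta$ is small enough in terms of $\delta$ and $\kappa$. $\square$

## Appendix B. Proof of Theorem 2

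Fix $r$. Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $\Omega_r$, with orthonormal eigenvectors $\mathbf u_j$, and let $N_n(\Lambda)=\#\{j:\omega_j\le\Lambda\}$. Eigenvalue asymptotics of the following kind are classical in spline smoothing (Speckman, 1985). We include a proof under (A2).

**Lemma 3.** *Assume (A2).*

*(a) If $\nu\to\infty$ and $\nu=O(n^{2/5})$, then $N_n(\nu^{2r})\sim J_r\nu/\pi$.*

*(b) If $t\to\infty$ and $t=O(n^{2/5})$, then the quantities $\Lambda$, $v$ and $d$ attached to $A_r(t)$ satisfy*
$$\Lambda\sim\Lambda^\circ(t):=\Big\{\frac{\pi(2r+1)t}{2rJ_r}\Big\}^{2r},\qquad v\sim v^\circ(t):=\frac{4rt}{4r+1},\qquad d\to0.$$

*Proof.* Write $|g|_r^2=\int(g^{(r)})^2$, $\|g\|_f^2=\int g^2f$ and $\|g\|_n^2=n^{-1}\sum g(x_i)^2$. Let $N(\Lambda)$ be the largest dimension of a subspace of $H^r$ on which $|g|_r^2\le\Lambda\|g\|_f^2$.

The same definition with $\|g\|_n$ in place of $\|g\|_f$ gives $N_n(\Lambda)$. To see this, note that evaluation on the design is injective on such a subspace, since a polynomial of degree below $r$ with $n$ zeros vanishes. Conversely, $u\mapsto g_u$ maps the span of the eigenvectors with $\omega_j\le\Lambda$ to such a subspace.

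We first show that
$$N(\nu^{2r})\sim J_r\nu/\pi\qquad(\nu\to\infty).\tag{B.1}$$
Cut $[0,1]$ into $M$ equal intervals, and consider the functions that are of class $H^r$ on each interval. Both $H^r$ and the space of functions whose pieces satisfy periodic boundary conditions have codimension at most $rM$ in this space. Their counting functions thus differ by at most $rM$. If $f$ is replaced by a constant $f_i$ on the $i$th interval, the periodic problem is diagonal in the trigonometric bases. Its count is
$$\sum_{i=1}^M\#\{j\in\mathbb Z:(2\pi jM)^{2r}\le\nu^{2r}f_i\}=\frac{\nu}{\pi M}\sum_{i=1}^Mf_i^{1/(2r)}+O(M).$$
The count is monotone in $f$. Take for $f_i$ the minimum, and then the maximum, of $f$ on the interval. Letting $\nu\to\infty$ and then $M\to\infty$ gives (B.1).

Now let $\Lambda=\nu^{2r}$ with $\nu\ge1$; constants may depend on $r$ and $f$. We use the interpolation inequality $\|g'\|_{L^2}\le C(\nu\|g\|_{L^2}+\nu^{1-r}|g|_r)$ for $g\in H^r$ (Adams and Fournier, 2003, Theorem 5.2). It gives
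$$\int|(g^2)'|\le C\nu\big(\|g\|_f^2+|g|_r^2/\Lambda\big),\qquad\sup g^2\le C\nu\big(\|g\|_f^2+|g|_r^2/\Lambda\big),\tag{B.2}$$
where the second bound follows from $\sup g^2\le\int g^2+\int|(g^2)'|$. Integration by parts then yields
$$\big|\|g\|_n^2-\|g\|_f^2\big|=\Big|\int(F_n-F)(g^2)'\Big|\le\eta\big(\|g\|_f^2+|g|_r^2/\Lambda\big),\tag{B.3}$$
with $\eta=C\nu\sup|F_n-F|$. For $\nu$ as in (a) we have $\eta\to0$, and (B.3) implies
$$N\Big(\frac{1-\eta}{1+\eta}\Lambda\Big)\le N_n(\Lambda)\le N\Big(\frac{1+\eta}{1-\eta}\Lambda\Big).$$
With (B.1), this proves (a).

For $A=(I-\Omega_r/\Lambda)_+$, part (a) and dominated convergence give
$$\mathrm{tr}(A)=\int_0^1N_n(w\Lambda)\,dw\sim\frac{J_r\nu}\pi\,\frac{2r}{2r+1},$$
$$\mathrm{tr}(A^2)=\int_0^12(1-w)N_n(w\Lambda)\,dw\sim\frac{J_r\nu}\pi\,\frac{8r^2}{(2r+1)(4r+1)}.$$
The trace is monotone in $\Lambda$, so the first relation can be inverted. The claims on $\Lambda$ and $v$ follow.

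Finally, let $\Pi$ be the projection on the eigenvectors with $\omega_j\le\Lambda$. For $u$ in its range, $|g_u|_r^2\le\Lambda\|g_u\|_n^2$, and (B.3) gives $\|g_u\|_f^2\le3\|g_u\|_n^2$ for large $n$. By (B.2), $u_i^2\le C\nu\|u\|^2/n$. Hence $0\le A_{ii}\le\Pi_{ii}\le C\nu/n$, and $d\le C\nu^2/n\to0$. $\square$

*The remainder in Theorem 1.* A pair in $\mathcal A$ has $e^{\sqrt k}\le n$, so $|\mathcal A|\le R(R+1)$. It also has $z_a+d_a\le CR$ and $t_ae^{-z_a}\le n^\gamma r^{-2}(1+k)^{-2}$. Therefore
$$\Xi\le C(n^\gamma+\log^6n).\tag{B.4}$$

*Proof of (i).* It suffices to argue along an arbitrary sequence of values of $\sigma$ in the compact set. Put $\beta=2/(4r+1)-\gamma>0$ and $z^\circ=\beta\log n$. Define $t^\circ$ and $B$ by
$$B=\frac L{\Lambda^\circ(t^\circ)},\qquad\frac{2\sigma^2\{v^\circ(t^\circ)z^\circ\}^{1/2}}n=4rB.\tag{B.5}$$
Eliminating $t^\circ$ gives
$$B^2=L^{\frac2{4r+1}}\Big\{\frac{2J_r\sigma^4z^\circ}{\pi(2r+1)(4r+1)n^2}\Big\}^{\frac{4r}{4r+1}},\qquad\text{so that}\qquad(4r+1)^2B^2=\Phi_n.\tag{B.6}$$
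Moreover $t^\circ$ has exact order $(n^2/\log n)^{1/(4r+1)}$, so Lemma 3 applies.

Take $a=(r,k)$ with $k=\lfloor\log^2(t^\circ/n^\gamma)\rfloor$. Then $t_a\sim t^\circ$ and $z_a\sim z^\circ$. By Lemma 3, $a\in\mathcal A$ for large $n$, and $p_a\sim2\{v^\circ(t^\circ)z^\circ\}^{1/2}$. The matrix $\Omega_r/\Lambda-(I-A_a)$ is nonnegative definite, so
$$b_a\le\mu^{\mathrm T}\Omega_r\mu/\Lambda\le nL/\Lambda\qquad\text{for all }m\in\mathcal S(r,L).\tag{B.7}$$
Thus $\mathrm{bias}(\hat\sigma_a^2)\le(1+o(1))(B+4rB)=(1+o(1))\Phi_n^{1/2}$. Since $\beta>0$, (B.4) gives $\Xi/n^2=o(\Phi_n)$. Apply Theorem 1, and let $n\to\infty$ and then $\delta\to0$.

*Proof of (ii).* Take $a=(r,0)$, which belongs to $\mathcal A$ for large $n$ by Lemma 3. Here $p_a=O(n^{\gamma/2})$, and $b_a/n=O(n^{-2r\gamma})$ by (B.7). Since $4r\gamma\ge2-\gamma$, the squared bias is $O(n^{\gamma-2})$. Theorem 1 and (B.4) give the claim.

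*Proof of (iii).* Take $a=(R,0)$. Then $d_a\le t_a=R+1$ and $p_a=O(R)$, so $a\in\mathcal A$ for large $n$. By Bernstein's approximation theorem, $m$ is within $Ce^{-cR}$ of a polynomial of degree below $R$, uniformly on $[0,1]$. The matrix $I-A_a$ annihilates this polynomial, so $b_a\le Cne^{-2cR}\to0$. The squared bias is $O(R^2/n^2)$, and Theorem 1 and (B.4) again give the claim. $\square$

## Appendix C. Proof of Theorem 3

The proof combines three known devices. The prior is Gaussian, as in Pinsker (1980). Step 2 uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Step 3 uses the change of measure familiar from lower bounds for adaptation (Lepski, 1990; Efromovich and Low, 1996).

Write $w=\sigma^2$ and $\Theta=[w_0,w_1]$. Projecting $T=T_n$ onto $\Theta$ does not increase its risk at any $w\in\Theta$, so we assume $T\in\Theta$. Fix $\delta\in(0,1/2)$ such that $\Theta'=[w_0,(1+\delta)w_0]\subset\Theta$. Let $\lambda$ be a continuously differentiable density on $\Theta'$ that vanishes at both ends and has $\int\lambda'^2/\lambda<\infty$. A rescaled squared cosine will do.

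*Step 1: two priors.* Take $\beta$, $z^\circ$, $t^\circ$ and $B$ as in (B.5), with $\sigma^2=w_0$. Let $t=t^\circ$, and let $\Lambda$ and $v$ belong to $A_r(t)$, whose eigenvalues are $\alpha_j=(1-\omega_j/\Lambda)_+$. Put
$$\tau=2(1-\delta)(z^\circ/v)^{1/2},\qquad\tau_j=\tau\alpha_j,\qquad G=w_0\tau t/n.$$
By Lemma 3 and (B.5),
$$\frac{w_0\tau(t-v)}n\sim(1-\delta)B,\qquad G\sim(1-\delta)(4r+1)B.\tag{C.1}$$

Under both $\mathrm P_0$ and $\mathrm P_1$, draw $w$ from $\lambda$. Under $\mathrm P_0$ set $m=0$. Under $\mathrm P_1$ set $m=g_\mu$, where $\mu=\sum_j(w\tau_j)^{1/2}\zeta_j\mathbf u_j$ and the $\zeta_j$ are independent standard normal variables. Since $\omega_j\alpha_j=\Lambda\alpha_j(1-\alpha_j)$, under $\mathrm P_1$ we have
$$\int(m^{(r)})^2=\frac{w\tau\Lambda}n\sum_j\alpha_j(1-\alpha_j)\zeta_j^2 .$$
The weights $\alpha_j(1-\alpha_j)$ lie in $[0,1]$ and sum to $t-v\sim t/(4r+1)$. By (C.1), the conditional mean of the integral given $w$ is at most $(1-\delta^2+o(1))L$. Applying (A.2) with $y$ a small multiple of $t$ gives $\mathrm P_1\{m\notin\mathcal S(r,L)\}\le e^{-ct}$ for large $n$.

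For $\iota=0,1$ let $\mathcal R_\iota=\mathrm E_\iota\{(T-w)^2-2w^2/n\}$. Let $\mathcal R^*$ be the supremum of $\mathrm{EMSE}(T)$ over $w\in\Theta'$ and $m\in\mathcal S(r,L)$. By (10) and the last bound,
$$\mathcal R_0\le n^{\gamma-2+o(1)},\qquad\mathcal R_1\le(\mathcal R^*)_++w_1^2e^{-ct}.\tag{C.2}$$

*Step 2: a small excess forces closeness to the efficient estimator.* Under $\mathrm P_\iota$ and given $w$, the variables $X_j=\mathbf u_j^{\mathrm T}Y$ are independent $N(0,w(1+\iota\tau_j))$. Put
$$S_\iota=\frac1n\sum_j\frac{X_j^2}{1+\iota\tau_j},\qquad\Delta_\iota^2=\mathrm E_\iota(T-S_\iota)^2,\qquad H(w)=\mathrm E_\iota(T-S_\iota\mid w).$$
Given $w$, $S_\iota$ has mean $w$ and variance $2w^2/n$, and the score for $w$ is $n(S_\iota-w)/(2w^2)$. Differentiating under the integral in this exponential family gives
$$\mathrm E_\iota\{(T-w)^2\mid w\}-\frac{2w^2}n=\mathrm E_\iota\{(T-S_\iota)^2\mid w\}+\frac{4w^2}nH'(w).$$
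Integrate against $\lambda$, and integrate the last term by parts. Since $\int H^2\lambda\le\Delta_\iota^2$, the Cauchy–Schwarz inequality gives
$$\mathcal R_\iota\ge\Delta_\iota^2-\frac{C_\lambda\Delta_\iota}n,\qquad C_\lambda=4\Big[\int\frac{\{(w^2\lambda)'\}^2}\lambda\Big]^{1/2}<\infty.\tag{C.3}$$
As $\gamma\ge0$, (C.2) and (C.3) imply $\Delta_0^2\le n^{\gamma-2+o(1)}$.

Let $E=\{|T-S_0|>\delta G\}$. By (B.6) and (C.1), $G^2\ge cn^{\beta+\gamma-2}$. Markov's inequality therefore gives
$$\mathrm P_0(E)\le n^{-\beta+o(1)}.$$

*Step 3: change of measure.* Under $\mathrm P_1$ write $X_j=\{w(1+\tau_j)\}^{1/2}\xi_j$, with independent standard normal $\xi_j$. The log likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ for $(w,Y)$ is
$$\mathcal L=\frac12\sum_j\{\tau_j\xi_j^2-\log(1+\tau_j)\}.$$
Under $\mathrm P_1$ its mean is at most $\tau^2v/4=(1-\delta)^2z^\circ$, and its variance is $\tau^2v/2\le2z^\circ$. By Chebyshev's inequality $\mathrm P_1\{\mathcal L>(1-\delta)z^\circ\}\to0$. Hence
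$$\mathrm P_1(E)\le o(1)+n^{(1-\delta)\beta}\,\mathrm P_0(E)\to0.$$

Under $\mathrm P_1$ we also have $S_0-S_1=(w\tau/n)\sum\alpha_j\xi_j^2$. The sum has mean $t\to\infty$ and variance at most $2t$. So $S_0-S_1\ge(1-\delta)G$ with probability tending to one. It follows that $T-S_1\ge(1-2\delta)G$ with $\mathrm P_1$-probability tending to one, and
$$\Delta_1^2\ge(1-o(1))(1-2\delta)^2G^2 .$$

Since $nG\to\infty$, the last term of (C.3) is $o(\Delta_1^2)$ for $\iota=1$. Also $e^{-ct}=o(G^2)$. From (C.1)–(C.3),
$$\mathcal R^*\ge(1-o(1))(1-2\delta)^2(1-\delta)^2(4r+1)^2B^2.$$
By (B.6), $\Phi_n\le(1+\delta)^2(4r+1)^2B^2$ for all $\sigma^2\in\Theta'$. Letting $\delta\to0$ proves (11). $\square$

## Appendix D. Proof of Proposition 1

By (4), the hypothesis says that $\mathrm{tr}\{(nW-I)^2\}\le C_0n^\gamma$ for some $C_0>0$. Let $M=\lceil4C_0n^\gamma\rceil$. Then
$$\sum_{j\le M}(n\,\mathbf u_j^{\mathrm T}W\mathbf u_j-1)^2\le\mathrm{tr}\{(nW-I)^2\}\le M/4,$$
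so $n\,\mathbf u_j^{\mathrm T}W\mathbf u_j\ge1/2$ for some $j\le M$. By Lemma 3(a), $\omega_j\le\Lambda:=(2\pi M/J_r)^{2r}$ for large $n$.

Take $\mu=(nL/\Lambda)^{1/2}\mathbf u_j$. Then $g_\mu\in\mathcal S(r,L)$ and $\mu^{\mathrm T}W\mu\ge L/(2\Lambda)$. By (4), the excess at $m=g_\mu$ is at least $L^2/(4\Lambda^2)\ge cn^{-4r\gamma}$. $\square$
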